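\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Nondegenerate evolutionary stability implies\\ geometric convergence under multiplicative weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avramopoulos (2016) showed that an evolutionarily stable state (ESS) of a continuous population game is asymptotically stable under multiplicative weights for some step size rule. We give a single rule, computed from the observed states and payoffs, that stabilizes every ESS of every such game and under which Hedge converges {\em geometrically} to every nondegenerate ESS. Nondegeneracy means that the payoffs are continuously differentiable near the ESS and that it remains an ESS when they are linearized. The geometric rate therefore holds at every ESS of every symmetric bimatrix game, and at every strict local maximum of a standard quadratic program. We do not assume strict complementarity. Without that assumption the known rate is $O(1/t)$, and bounded step sizes cannot give a geometric one. Our proof combines occasional very long steps with an argument from the theory of fictitious play. We also show that nondegeneracy cannot be dropped, and that a constant step size need not stabilize a degenerate ESS at all.
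\end{abstract}

\section{Introduction}

Hedge \citep{FS} was designed for an online learner who faces arbitrary payoffs, and the step sizes that serve such a learner are small. When the payoffs come from a fixed game with a stable equilibrium, one wants to know instead how quickly the iterates reach that equilibrium. We show in this paper that, for this purpose, small steps should be interrupted from time to time by very large ones, and that the observed payoffs tell us when.

\subsection{Evolutionary stability}

The ESS of \citet{MSP} describes a population that repels every small group of mutants. We use its characterization by local superiority \citep{HSS}. If $F(X)$ is the vector of payoffs at the population state $X$, then $X^*$ is an ESS when $(X^*-X)\cdot F(X)>0$ for all nearby $X\neq X^*$. A symmetric bimatrix game is the case of one population and $F(X)=AX$. If $A$ is symmetric, the evolutionarily stable states are the strict local maxima of $X\cdot AX$ on the simplex \citep{HS}.

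An equilibrium is {\em quasistrict}, or strictly complementary, if every unused strategy earns strictly less than the strategies in use. An ESS need not be quasistrict. Indeed, the second condition in the definition of Maynard Smith and Price is there to deal with mutants that tie with the incumbents. An unused strategy that ties is opposed only by a force that vanishes as the equilibrium is approached, and this makes convergence slow.

\subsection{Evolutionary dynamics}

We study two multiplicative weights dynamics. In a symmetric bimatrix game they read
\begin{align*}
X_j\mapsto \frac{X_j\exp\{\alpha (AX)_j\}}{\sum_l X_l\exp\{\alpha (AX)_l\}}
\qquad\mbox{and}\qquad
X_j\mapsto X_j\,\frac{1+\alpha (AX)_j}{1+\alpha X\cdot AX},
\end{align*}
where $\alpha>0$ is the step size. The first is Hedge and the second is the discrete-time replicator dynamic. Both are discretizations of the replicator equation of \citet{TJ}. We leave the updates as they are. The only thing we choose is the scalar $\alpha$ in each round.

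\subsection{Our questions}

The main theorem of \citet[Theorem 4]{A16} states that, for each ESS of a continuous population game, there is a step size rule under which that ESS is asymptotically stable for the discrete-time replicator dynamic. It gives no rate. The same paper obtains a geometric rate for Hedge on parallel links with affine costs, but the argument, by linearization, is inconclusive when an unused link ties with the used ones. It also leaves open whether a small constant step size is enough for stability.

We ask three questions. Can convergence be made geometric in the presence of ties? Can this be done by one rule that knows nothing about the game and that still stabilizes every ESS of every continuous game? Would a simpler rule, such as a constant step size, do as well?

\subsection{Our results}

We answer the first two questions positively. Our main result (Theorem \ref{main}) concerns an explicit rule that has no parameters and evaluates the payoffs only at the states it visits. Under this rule:
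\begin{itemize}
\item Every ESS of every continuous population game is asymptotically stable, for both dynamics. A global ESS attracts every interior state.
\item For Hedge and every nondegenerate ESS $X^*$, there are $C,\theta>0$ and $q<1$ such that the iterates satisfy
\begin{align}
\|X^t-X^*\|\le C\,q^t\,\|X^0-X^*\|^{\theta}\qquad (t\ge 0)\label{rate}
\end{align}
for all $X^0$ near $X^*$. Every orbit that converges to $X^*$, wherever it starts, does so geometrically.
\item The same holds for the discrete-time replicator dynamic if the nondegenerate ESS is quasistrict. If it is not, no rule makes that dynamic converge geometrically from the interior.
\end{itemize}
In games with affine payoffs every ESS is nondegenerate, so there \eqref{rate} needs no hypothesis beyond evolutionary stability. The second item is the main contribution. Convergence as in the first can already be had from vanishing step sizes (see below), but those rule out the second.

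The rule alternates between runs of short steps, which equalize the payoffs of the strategies in use, and single long steps, which act on the tied strategies. If the tied strategies have total mass $z$, a run lasts on the order of $\ln(1/z)$ rounds. Long steps that reduced $z$ by a constant factor would thus give only the rate $\exp(-c\sqrt t)$. We take longer ones, of order $\ln(1/z)/z$, which multiply individual masses by powers of $z$. Such a step can increase $z$, and the relative entropy, by an unbounded factor. However, on a logarithmic scale the long steps resemble fictitious play, and we prove that a bounded number of them together raise $z$ to a power greater than one.

The answer to the third question is negative (Section \ref{limits}). Bounded step sizes never give a geometric rate from the interior when there are ties. There is a game with three strategies and cubic payoffs whose global ESS is unstable for every constant step size and which no stabilizing rule approaches faster than $t^{-1/4}$. No positive continuous function of the current state and payoffs stabilizes every ESS. Finally, no rule achieves \eqref{rate} with $\theta=1$ in all bimatrix games.

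\subsection{Other related work}

With vanishing step sizes, convergence without a geometric rate is known in great generality. \citet{MZ} prove local and global convergence of dual averaging to variationally stable states, even with noise. \citet[Theorem 9]{A18} proves convergence of Hedge to a global ESS for continuous payoffs and vanishing, nonsummable steps. \citet{CHM} obtain exponentially fast convergence to strict equilibria, and \citet{FM} compare the two dynamics at constant step sizes in $2\times2$ games.

The closest results on rates are those of \citet{AIMM}. Under a second-order condition, they show that constant-step entropic methods converge geometrically to interior solutions and along the strictly inferior directions at boundary solutions. Their general bound at the boundary is $O(1/t)$ in relative entropy, and an example with a tie shows that it is attained. Other geometric rates for entropic methods also avoid ties. The rate of \citet{MP} for a Polyak-type step size requires a solution away from the boundary, and the recent rate for optimistic multiplicative weights in zero-sum games rests on the strict complementarity of the limit \citep{OMWU}.

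We take the idea of alternating many short steps with one long step from \citet{DDJ}, who trace it to the ravine method of Gelfand and Tsetlin; see also \citet{DD}. They show that Euclidean gradient descent then reaches accuracy $\epsilon$ in $O(\ln^2(1/\epsilon))$ steps on smooth functions with fourth-order growth, using the objective value to set the long step. In our setting there is no objective function, and the bound is $O(\ln(1/\epsilon))$. Our analysis of consecutive long steps adapts the idea of \citet{Rob} that a strategy far behind the leader plays no part in a short stretch of fictitious play. The relative entropy is the classical Lyapunov function of this subject, and the residual we use to measure distance from equilibrium is standard for complementarity problems \citep{FP}.

\subsection{Overview of the rest of the paper}

Section \ref{prelim} contains the definitions. Section \ref{nondeg} proves geometric convergence to a nondegenerate ESS for a rule with one small parameter. Section \ref{general} removes the parameter and proves the main theorem for general population games. Section \ref{limits} gives the negative results, and Section \ref{conclusion} concludes.

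\section{Preliminaries}
\label{prelim}

\subsection{Nash equilibria and evolutionary stability}

A population game has populations $i=1,\dots,n$ with masses $\omega_i>0$ and disjoint finite strategy sets $S_i$, which contain $m$ strategies in all. Its state space is
\begin{align*}
\mathbb X=\Big\{X\in\mathbb R^m_+ \;\Big|\; \sum_{j\in S_i}X_j=\omega_i \mbox{ for all } i\Big\},
\end{align*}
and its payoff function $F:\mathbb X\to\mathbb R^m$ is continuous. Neighborhoods are relative to $\mathbb X$, and $\|\cdot\|$ is the $\ell_1$ norm. Given a state $X^*$, we write
\begin{align*}
\phi(X)=(X^*-X)\cdot F(X).
\end{align*}

\begin{definition}
$X^*$ is a Nash equilibrium if $(X^*-X)\cdot F(X^*)\ge0$ for all $X\in\mathbb X$. It is an ESS if $\phi(X)>0$ for all $X\ne X^*$ in a neighborhood of $X^*$, and a global ESS if $\phi(X)>0$ for all $X\neq X^*$.
\end{definition}

By continuity, an ESS is a Nash equilibrium. At a Nash equilibrium $X^*$ we divide the strategies into the support $P$ of $X^*$, the set $D$ of {\em tied} strategies, which are unused but earn the highest payoff in their population, and the set $I$ of the remaining, {\em inferior}, strategies. Thus $X^*$ is quasistrict when $D=\emptyset$. The critical cone is
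\begin{align*}
K=\Big\{u\in\mathbb R^m\;\Big|\;\sum_{j\in S_i}u_j=0\mbox{ for all }i,\quad u_j\ge0\mbox{ for }j\in D,\quad u_j=0\mbox{ for }j\in I\Big\}.
\end{align*}
It is closed and convex, and $u\cdot F(X^*)=0$ for $u\in K$.

\begin{definition}
A Nash equilibrium $X^*$ is a nondegenerate ESS if $F$ agrees near $X^*$ with a continuously differentiable map whose Jacobian $A$ at $X^*$ satisfies, for some $\mu>0$,
\begin{align}
u\cdot Au\le-\mu\|u\|^2\qquad\mbox{for all }u\in K.\label{cone}
\end{align}
\end{definition}

Lemma \ref{local}(c) below shows that such a state is indeed an ESS. Conversely, let $F$ be affine and let $u\in K$ be nonzero. For small $s>0$ the point $X^*+su$ is a state, and $\phi(X^*+su)=-s^2u\cdot Au$. By compactness of the unit sphere of $K$, {\em every ESS of a game with affine payoffs is nondegenerate}. In general, then, \eqref{cone} says that $X^*$ is an ESS of the linearized game. The regular ESS of \citet{TJ} is the special case $D=\emptyset$.

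\subsection{Multiplicative weights}

Let $\bar F_i(X)=\omega_i^{-1}\sum_{j\in S_i}X_jF_j(X)$ be the mean payoff in population $i$, and let $f_j=F_j-\bar F_i$ for $j\in S_i$. We omit the argument $X$ when it is clear. Both dynamics have the form $(T_\alpha X)_j=X_jG_j$. For $j\in S_i$, Hedge has
\begin{align}
G_j=\frac{e^{\alpha f_j}}{Z_i},\qquad Z_i=\frac1{\omega_i}\sum_{l\in S_i}X_le^{\alpha f_l},\label{hedge}
\end{align}
where $Z_i\ge1$ by Jensen's inequality. The (discrete-time) replicator dynamic has
\begin{align}
G_j=\frac{1+\alpha F_j}{1+\alpha\bar F_i}=1+\beta_if_j,\qquad \beta_i=\frac{\alpha}{1+\alpha\bar F_i}.\label{rep}
\end{align}
Whenever we use \eqref{rep} we assume, as usual, that the payoffs are positive. An orbit is a sequence $X^{t+1}=T_{\alpha_t}X^t$ with $\alpha_t>0$, and a step size rule chooses $\alpha_t$ from the history up to time $t$. A state $X^*$ is {\em stable} under a rule if orbits stay in any prescribed neighborhood of $X^*$ whenever $X^0$ is close enough to it. It is {\em asymptotically stable} if, in addition, all orbits that start close enough converge to it.

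Our rules use three quantities, each of which can be computed from $X$ and $F(X)$. Put $r_j=\max_{l\in S_i}F_l-F_j$ for $j\in S_i$. The {\em residual}, the {\em payoff variance}, and the {\em error} of a step are
\begin{align*}
\rho(X)=\sum_j\min\{X_j,r_j\},\qquad \sigma(X)^2=\sum_jX_jf_j^2,\qquad E(X,\alpha)=\sum_jX_j\,|\alpha f_j-\ln G_j|.
\end{align*}
The residual is continuous and vanishes exactly at the Nash equilibria. At those states $E=0$ as well.

\subsection{Relative entropy}

Fix $X^*$ and let
\begin{align*}
V(X)=RE(X^*,X)=\sum_{j:\,X_j^*>0}X^*_j\ln\frac{X^*_j}{X_j}.
\end{align*}
This function is continuous with values in $[0,\infty]$ and vanishes only at $X^*$. Hence the sets $\{V\le\epsilon\}$ form a basis of compact neighborhoods of $X^*$. Since $G_j>0$, an orbit that starts with $V$ finite keeps it finite. Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on the game and on $X^*$.

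\begin{lemma}
\label{entropy}
Let $V(X)<\infty$ and write $E=E(X,\alpha)$.
\begin{itemize}
\item[(a)] For Hedge, $V(T_\alpha X)=V(X)-\alpha\phi+E$ and $E=\sum_i\omega_i\ln Z_i\le\frac12\alpha^2\sigma^2\exp\{\alpha\max_jf_j\}$.
\item[(b)] For both dynamics, $V(T_\alpha X)\le V(X)-\alpha\phi+2E$ if $X\ge X^*/2$ coordinatewise.
\item[(c)] For both dynamics and $\alpha\le1$, we have $E\le C\alpha^2\sigma$ and $V(T_\alpha X)\le V(X)-\alpha\phi+C\alpha^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon_j=\alpha f_j-\ln G_j$. Since $\phi=\sum_jX^*_jf_j$,
\begin{align*}
V(T_\alpha X)-V(X)=-\sum_jX_j^*\ln G_j=-\alpha\phi+\sum_jX^*_j\varepsilon_j,
\end{align*}
which gives (b). For Hedge, $\varepsilon_j=\ln Z_i\ge0$ on $S_i$, so both $E$ and the last sum equal $\sum_i\omega_i\ln Z_i$. Moreover,
\begin{align*}
\omega_i\ln Z_i\le\omega_i(Z_i-1)=\sum_{j\in S_i}X_j(e^{\alpha f_j}-1-\alpha f_j),
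\end{align*}
and $e^y-1-y\le\frac12y^2e^{\max\{y,0\}}$. This proves (a), and (c) for Hedge follows because $F$ is bounded. For the replicator dynamic with $\alpha\le1$, the factors $G_j$ are bounded away from zero, so
\begin{align}
|\ln G_j-\beta_if_j|\le C\alpha^2f_j^2,\qquad|\beta_i-\alpha|\le C\alpha^2.\label{repexp}
\end{align}
Thus $|\varepsilon_j|\le C\alpha^2|f_j|$, and (c) follows with the Cauchy--Schwarz inequality.
\end{proof}

\section{Symmetric bimatrix games and nondegenerate equilibria}
\label{nondeg}

In this section $X^*$ is a nondegenerate ESS. The reader may keep in mind an arbitrary ESS of a symmetric bimatrix game, for which the proof is the same.

\subsection{Preliminaries}

Let $0<\eta\le1$. We call a state {\em balanced} if $0<\rho<1/2$ and $\eta\sigma^2\le\rho^3$. At such a state the payoff variance is very small compared with the distance from equilibrium. The rule studied in this section is
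\begin{align}
\hat\alpha_\eta(X)=\begin{cases}\eta\,\dfrac{\ln(1/\rho(X))}{\rho(X)}&\mbox{if $X$ is balanced (a {\em long step}),}\\[2mm] \eta&\mbox{otherwise (a {\em short step}).}\end{cases}\label{rule}
\end{align}

The following notation is needed only in the analysis. Let
\begin{align*}
d(X)=\|X-X^*\|,\qquad z(X)=\sum_{j\in D}X_j,\qquad w(X)=\sum_{j\in I}X_j.
\end{align*}
Fix one strategy of $P$ in each population. Let $X^*+\pi(X)$ be the state obtained from $X$ by moving the mass of each inferior strategy to the fixed strategy of its population. Then
\begin{align*}
\pi(X)\in K,\qquad\|X-X^*-\pi(X)\|\le2w,\qquad\pi(X)_j=X_j\mbox{ for }j\in D.
\end{align*}
Let $H$ be the symmetric matrix given by $(Hy)_j=X_j^*\big(y_j-\omega_i^{-1}\sum_{l\in S_i}X_l^*y_l\big)$ for $j\in S_i$. It is positive semidefinite and annihilates vectors that are constant on each population, and its range lies in $K$. Put
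\begin{align*}
\xi=HF=Hf,\qquad Q=F\cdot HF=f\cdot Hf,\qquad W=Q+w.
\end{align*}
Diagonalizing $H$ shows that $c\|\xi\|^2\le Q\le C\|\xi\|^2$. The function $W$ measures the part of the disequilibrium that short steps remove quickly.

\subsection{Some lemmas}

\begin{lemma}
\label{local}
The following estimates hold in a neighborhood of $X^*$.
\begin{itemize}
\item[(a)] $|f_j|\le Cd$ and $r_j\le Cd$ for $j\in P\cup D$, while $f_j\le-c$ and $r_j\ge c$ for $j\in I$.
\item[(b)] $z+w\le V$ and $cd^2\le V\le C(d^2+z+w)\le Cd$.
\item[(c)] $\phi\ge c(d^2+w)$. Moreover, $\sigma^2$ and the numbers $\phi_i=\sum_{j\in S_i}X_j^*f_j$ are $O(d^2+w)$.
\item[(d)] $cd\le\rho\le Cd$.
\item[(e)] $d\le C(\sigma+z)$.
\item[(f)] $X_jf_j=\xi_j+O(d^2+w)$ for all $j$, and $cW\le\sigma^2\le C(W+d^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u=X-X^*$. In this proof $o(\cdot)$ refers to $X\to X^*$.

(a) The functions $f_j$ and $r_j$ are Lipschitz near $X^*$. At $X^*$ we have $f_j=-r_j$, and this number is zero for $j\in P\cup D$ and negative for $j\in I$.

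(b) We have $V=z+w+\sum_{j\in P}\big(X_j^*\ln(X_j^*/X_j)-X_j^*+X_j\big)$, and each term of the sum lies between $cu_j^2$ and $Cu_j^2$.

(c) We have $\phi=-u\cdot F(X^*)-u\cdot Au+o(d^2)$. The first term is at least $cw$. Applying \eqref{cone} to $\pi(X)$ shows that the second is at least $\mu d^2-Cdw$. This proves the lower bound. The upper bounds follow from (a), since $\phi_i=-\sum_{j\in S_i}u_jf_j$.

(d) The residual is Lipschitz near $X^*$ and vanishes there, so $\rho\le Cd$. For the lower bound, suppose first that $w=0$. Then $\phi=\sum_{j\in P\cup D}u_jr_j$. Each term is at most $Cd\min\{X_j,r_j\}$, because for $j\in P$ the minimum is $r_j$, and for $j\in D$ both $u_j=X_j$ and $r_j$ are at most $Cd$. So $cd^2\le\phi\le Cd\rho$. For general $X$ we have $w\le\rho(X)$ by (a). Applying the first case to $X'=X^*+\pi(X)$ gives $d\le2w+C\rho(X')\le C(\rho(X)+w)\le C\rho(X)$.

(e) Move the mass of both $D$ and $I$ to the fixed strategies, and call the resulting state $X^*+v$. Then $v\in K$ is supported on $P$, and $\|u-v\|\le2(z+w)$. Since $|f_j|\le C\sigma$ on $P$,
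\begin{align*}
-C\sigma\|v\|\le v\cdot f=v\cdot(F(X)-F(X^*))\le\|v\|\big(-\mu\|v\|+C(z+w)+o(d)\big).
\end{align*}
Hence $d\le C(\sigma+z+w)+o(d)$. Finally, $w\le C\sigma^2$ by (a).

(f) For $j\in S_i$ we have $X_jf_j-\xi_j=u_jf_j+X_j^*\phi_i/\omega_i$, which is $O(d^2+w)$ by (a) and (c). Next, $Q\le\sum_jX_j^*f_j^2\le2\sigma^2$ and $w\le C\sigma^2$. Conversely, the contributions of $P$, $D$, and $I$ to $\sigma^2$ are at most $C(\|\xi\|^2+d^4+w^2)$, $Czd^2$, and $Cw$ respectively.
\end{proof}

\begin{lemma}
\label{short}
There is a neighborhood of $X^*$ on which $V(T_\eta X)\le V(X)-\eta\phi(X)/2$ for both dynamics and all sufficiently small $\eta$.
\end{lemma}

\begin{proof}
For Hedge, Lemma \ref{entropy}(a) gives $V(T_\eta X)-V(X)\le-\eta\phi+C\eta^2\sigma^2$. For the replicator dynamic, \eqref{repexp} gives $V(T_\eta X)-V(X)\le-\eta\phi+C\eta^2\big(\sum_i|\phi_i|+\sum_{j\in P}f_j^2\big)$. In both cases the last term is at most $C\eta^2\phi$ by Lemma \ref{local}(a),(c).
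\end{proof}

In particular, a nondegenerate ESS is asymptotically stable for every small constant step size. For Hedge this is a slight variant of Theorem 1 of \citet{AIMM}.

For the rest of the section, all statements are made for sufficiently small $\eta$. The constants do not depend on $\eta$, and $o(\cdot)$ refers to $\eta\to0$, uniformly over the states in question. We work in
\begin{align*}
U_\eta=\{X\mid V(X)\le\exp(-\eta^{-2}/10)\},
\end{align*}
where Lemmas \ref{local} and \ref{short} apply and $d=o(\eta)$.

\begin{lemma}
\label{balanced}
Let $X\in U_\eta$. If $X$ is balanced, then $0<z\le d\le Cz$, $\sigma^2\le Cz^3/\eta$, and $w=o(d)$. If $X$ is not balanced, then $d^3\le CW$.
\end{lemma}

\begin{proof}
If $X$ is balanced, then $d>0$ and $\sigma^2\le Cd^3/\eta=o(d^2)$. The claims follow from Lemma \ref{local}(e) and $w\le C\sigma^2$. Otherwise either $X=X^*$, or $cd^3\le\rho^3<\eta\sigma^2\le C\eta(W+d^3)$ and the term $C\eta d^3$ can be absorbed on the left.
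\end{proof}

The next three lemmas concern orbits of Hedge under the rule \eqref{rule}. The first says that a run of short steps can continue only while $d$ stays below a geometrically decreasing bound, and that it hardly changes the tied strategies.

\begin{lemma}
\label{run}
Let $X^0\in U_\eta$ and suppose that none of $X^0,\dots,X^{t-1}$ is balanced. Then $V(X^0)\ge\dots\ge V(X^t)$,
\begin{align*}
\max\{d(X^s),V(X^s)\}\le e^{-c\eta s}\qquad(0\le s<t),
\end{align*}
and $e^{-1}X_j^0\le X_j^t\le eX_j^0$ for $j\in P\cup D$.
\end{lemma}

\begin{proof}
By Lemma \ref{short}, $V$ does not increase, so all these states lie in $U_\eta$. Consider one step, from $X$ to $X+\Delta$, and put $\epsilon=d^2+w$. By \eqref{hedge} and Lemma \ref{entropy}(a), $G_j=1+\eta f_j+O(\eta^2(f_j^2+\sigma^2))$. Lemma \ref{local}(c),(f) then gives
\begin{align*}
\Delta=\eta\xi+O(\eta\epsilon).
\end{align*}
By continuous differentiability, $F(X+\Delta)-F(X)=A\Delta+o(\|\Delta\|)$. Since $\xi\in K$, condition \eqref{cone} yields
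\begin{align*}
Q(X+\Delta)&=Q+2\xi\cdot\big(F(X+\Delta)-F(X)\big)+O(\|\Delta\|^2)\\
&\le Q-(2\mu-o(1))\eta\|\xi\|^2+C\eta\epsilon\|\xi\|+C\eta^2\epsilon^2\\
&\le(1-c\eta)Q+C\eta\epsilon^2.
\end{align*}
For $j\in I$ we have $G_j\le e^{\eta f_j}\le1-c\eta$, so $w(X+\Delta)\le(1-c\eta)w$. As $X$ is not balanced, Lemma \ref{balanced} gives $\epsilon^2\le2d^4+2w^2\le CdW=o(W)$. Therefore $W(X+\Delta)\le(1-c\eta)W(X)$.

Lemma \ref{local} gives $W(X^0)\le CV(X^0)$. Using Lemma \ref{balanced} again, we obtain
\begin{align*}
d(X^s)\le CV(X^0)^{1/3}e^{-c\eta s}\qquad(s<t).
\end{align*}
Since $V\le Cd$ and $V(X^0)=o(1)$, this proves the bound in the statement. For $j\in P\cup D$ we have $|\ln G_j|\le\eta|f_j|+C\eta^2\sigma^2\le C\eta d$ at each step. These bounds sum to at most $CV(X^0)^{1/3}\le1$.
\end{proof}

We call $L=\ln(1/z(Y))$ the {\em level} of a balanced state $Y\in U_\eta$.

\begin{lemma}
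\label{cycle}
Let $Y\in U_\eta$ be balanced with level $L\ge\eta^{-2}/5$, and let $\alpha=\hat\alpha_\eta(Y)$. Then:
\begin{itemize}
\item[(a)] $c\eta L\le\alpha z(Y)\le\alpha d(Y)\le C\eta L$ and $E(Y,\alpha)\le e^{-(1-C\eta)L}$.
\item[(b)] The orbit of $Y$ reaches its next balanced state $Y'$ within $CL/\eta$ steps. All states from $Y$ to $Y'$ satisfy $V\le e^{-(1-C\eta)L}$ and hence lie in $U_\eta$.
\item[(c)] For $j\in P\cup D$ we can write $Y'_j=Y_je^{\lambda_j}$ with $|\lambda_j-\alpha f_j(Y)|\le2$. Consequently $|\lambda_j|\le C\eta L$, and the level $L'$ of $Y'$ satisfies $|L'-L|\le C\eta L$.
\end{itemize}
\end{lemma}

\begin{proof}
At $Y$ the quantities $\rho$, $d$, $V$, and $z=e^{-L}$ agree up to constant factors, by Lemmas \ref{local} and \ref{balanced}. This gives the first part of (a). It follows that $\alpha f_j\le C\eta L$ for all $j$, and that $|\alpha f_j|\le C\eta L$ on $P\cup D$. By Lemmas \ref{entropy}(a) and \ref{balanced},
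\begin{align*}
E(Y,\alpha)\le C\Big(\frac{\eta L}{z}\Big)^2\,\frac{z^3}{\eta}\,e^{C\eta L}\le CL^2e^{-(1-C\eta)L}.
\end{align*}
We have $\eta L\ge1/(5\eta)\to\infty$ and $L\le5(\eta L)^2$, so $CL^2\le e^{\eta L}$. This proves (a).

Since $\phi(Y)\ge0$, we get $V(T_\alpha Y)\le V(Y)+E(Y,\alpha)\le e^{-(1-C\eta)L}$. Thus $T_\alpha Y\in U_\eta$, and Lemma \ref{run} applies to the short steps that follow. They do not increase $V$. For $j\in P\cup D$, the long step multiplies $Y_j$ by $e^{\alpha f_j}/Z_i$, where $0\le\ln Z_i\le E(Y,\alpha)/\omega_i\le1$. The short steps contribute, up to any time, a factor between $e^{-1}$ and $e$. In particular $z\ge e^{-2L}$ throughout the run. But if the run has not reached a balanced state after $s$ short steps, then $z\le d\le e^{-c\eta s}$. Hence the run has at most $CL/\eta$ steps, and (b) and (c) follow.
\end{proof}

Lemma \ref{cycle} allows the level to fall as well as to rise. The next lemma, which is the heart of the proof, shows that it rises over windows of bounded length.

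\begin{lemma}
\label{window}
There are an integer $N$ and a number $c_1>0$, independent of $\eta$, with the following property. Let $Y^0\in U_\eta$ be balanced with level $L_0\ge\eta^{-2}/4$. Let $Y^1,\dots,Y^N$ be the next balanced states on its orbit, with levels $L_1,\dots,L_N$. Then
\begin{align*}
L_N\ge(1+c_1\eta)^{\ell}L_{N-\ell}\qquad\mbox{for some }\ell\in\{1,\dots,N\}.
\end{align*}
\end{lemma}

\begin{proof}
For any fixed $N$ and small $\eta$, repeated use of Lemma \ref{cycle} shows that the states $Y^k$ exist, lie in $U_\eta$, and have $\frac45L_0\le L_k\le2L_0$. Let $\alpha_k$ and $\lambda^k_j$ be the quantities of that lemma for the passage from $Y^k$ to $Y^{k+1}$. Put $h=\eta L_0$, so that $h\to\infty$ as $\eta\to0$. There are constants $a,b>0$, {\em independent of $N$}, such that for $0\le k<N$ and $j\in P\cup D$,
\begin{align}
ah\le\alpha_kz(Y^k)\le\alpha_kd(Y^k)\le bh,\qquad|\lambda^k_j|\le bh,\qquad|L_{k+1}-L_k|\le bh.\label{ab}
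\end{align}
Set $\gamma=\mu a/4$, choose an integer $M\ge\max\{2,3b/\gamma\}$, and let $N=M^{|D|}$.

{\em Choice of the window.} For $j\in D$ let $g_j=\ln(z(Y^N)/Y^N_j)\in[0,\infty]$. This measures how far strategy $j$ lags at the end. The $|D|+1$ intervals
\begin{align*}
(\gamma h\ell,\;3bh\ell],\qquad\ell=1,M,\dots,M^{|D|},
\end{align*}
are disjoint, so one of them contains no $g_j$. Fix the corresponding $\ell$ and put $s=N-\ell$. Define
\begin{align*}
u=\sum_{k=s}^{N-1}\alpha_k\pi(Y^k),\qquad\Lambda_j=\sum_{k=s}^{N-1}\lambda_j^k,\qquad\Sigma=\sum_{j\in P\cup D}u_j\Lambda_j.
\end{align*}
Then $u\in K$, $Y_j^N=Y_j^se^{\Lambda_j}$ for $j\in P\cup D$, and
\begin{align}
\|u\|\ge\sum_{j\in D}u_j=\sum_{k=s}^{N-1}\alpha_kz(Y^k)\ge ah\ell.\label{usize}
\end{align}

{\em An upper bound on $\Sigma$.} Since $u\in K$ and $w(Y^k)=o(d(Y^k))$,
\begin{align*}
u\cdot f(Y^k)=u\cdot\big(F(Y^k)-F(X^*)\big)=u\cdot A\pi(Y^k)+o(d(Y^k))\,\|u\|.
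\end{align*}
Multiply by $\alpha_k$ and sum over $k$. By \eqref{ab} the remainders add up to $o(h\ell)\|u\|$. By Lemma \ref{cycle}(c), replacing $\alpha_kf_j(Y^k)$ with $\lambda_j^k$ changes the sum by at most $2\ell\|u\|$, which is also $o(h\ell)\|u\|$. From \eqref{cone} and \eqref{usize} we obtain
\begin{align}
\Sigma=u\cdot Au+o(h\ell)\|u\|\le-(4\gamma-o(1))\,h\ell\,\|u\|.\label{upper}
\end{align}

{\em A lower bound on $\Sigma$.} Suppose that $L_N<L_s+\gamma h\ell$. By the choice of $\ell$, there are three kinds of terms in $\Sigma$.
\begin{itemize}
\item If $j\in P$, then $\Lambda_j=\ln(Y_j^N/Y_j^s)=o(1)$, because both states lie in $U_\eta$.
\item If $j\in D$ and $g_j\le\gamma h\ell$, then $u_j\ge0$ and
\begin{align*}
\Lambda_j\ge\ln Y_j^N-\ln z(Y^s)=-g_j-L_N+L_s\ge-2\gamma h\ell.
\end{align*}
\item If $j\in D$ and $g_j>3bh\ell$, then \eqref{ab} gives $Y_j^k/z(Y^k)\le e^{-g_j+2bh\ell}\le e^{-bh}$ for $s\le k<N$. By \eqref{usize}, $0\le u_j\le e^{-bh}\|u\|$. Since $|\Lambda_j|\le bh\ell$, the term $u_j\Lambda_j$ is $o(h\ell)\|u\|$.
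\end{itemize}
Together these give $\Sigma\ge-(2\gamma+o(1))h\ell\|u\|$, which contradicts \eqref{upper}. Therefore
\begin{align*}
L_N\ge L_s+\gamma\eta\ell L_0\ge(1+\gamma\eta\ell/2)L_s\ge(1+\gamma\eta/4)^\ell L_s,
\end{align*}
where the last inequality holds for small $\eta$ because $\ell\le N$. Take $c_1=\gamma/4$.
\end{proof}

\subsection{Evolutionary stability implies geometric convergence}

\begin{theorem}
\label{geometric}
Let $X^*$ be a nondegenerate ESS. Consider Hedge or, if $X^*$ is quasistrict, either dynamic. There are $c,C,\eta_0>0$ such that, for $0<\eta\le\eta_0$, every orbit of the rule \eqref{rule} with $V(X^0)\le\exp(-\eta^{-2}/2)$ satisfies, for all $t\ge0$,
\begin{align}
V(X^t)\le\min\big\{V(X^0)^{1-C\eta},\;e^{-c\eta^2t}\big\}\label{geo}
\end{align}
and $E(X^t,\hat\alpha_\eta(X^t))\le CV(X^t)^{1/2}$.
\end{theorem}

\begin{proof}
If $D=\emptyset$, then no state of $U_\eta$ is balanced, by Lemma \ref{balanced}. Also $V\le C\phi$, by Lemma \ref{local}(b),(c). Lemma \ref{short} then gives $V(X^{t+1})\le(1-c\eta)V(X^t)$, and \eqref{geo} follows for both dynamics.

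Now consider Hedge with arbitrary $D$. Until the first balanced state, \eqref{geo} follows from Lemma \ref{run}. So suppose that a first balanced state $Y^0$ occurs, at time $t_0$. Its level satisfies
\begin{align}
L_0\ge\ln(1/V(Y^0))\ge\ln(1/V(X^0))\ge\eta^{-2}/2.\label{L0}
\end{align}
If $t_0\ge1$, Lemma \ref{run} gives $e^{-L_0}\le e\,z(X^{t_0-1})\le e^{1-c\eta(t_0-1)}$. Thus $t_0\le CL_0/\eta$ in every case.

Let $Y^k$, $t_k$, and $L_k$ be the successive balanced states, their times, and their levels. Put $\kappa=1+c_1\eta$. We claim that all these states exist, lie in $U_\eta$, and satisfy
\begin{align}
L_k\ge(1-C\eta)\kappa^kL_0.\label{levels}
\end{align}
For $k\le N$ this follows from Lemma \ref{cycle}, and these cases fix the constant $C$. For $k>N$ we argue by induction. The hypothesis gives $L_{k-N}\ge\eta^{-2}/4$, so Lemma \ref{window} applies from $Y^{k-N}$. It yields $L_k\ge\kappa^\ell L_{k-\ell}$ for some $1\le\ell\le N$, which proves \eqref{levels} with the same constant.

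All levels are therefore at least $\eta^{-2}/4$, and the induction can be restarted at any index $i$. It gives $L_k\ge\frac12\kappa^{k-i}L_i$ for $i\le k$. By Lemma \ref{cycle}(b),
\begin{align*}
t_{k+1}\le\frac C\eta\sum_{i=0}^kL_i\le\frac{C}{\eta}\cdot\frac{2L_k}{1-\kappa^{-1}}\le\frac{CL_k}{\eta^2}.
\end{align*}
For $t_k\le t\le t_{k+1}$ the same lemma gives $\ln(1/V(X^t))\ge(1-C\eta)L_k$. The right side is at least $c\eta^2t$ by the last display, and at least $(1-C\eta)\ln(1/V(X^0))$ by \eqref{L0} and \eqref{levels}. This proves \eqref{geo}.

Finally, the orbit stays in $U_\eta$. A short step has $E\le C\sigma\le CV^{1/2}$ by Lemmas \ref{entropy}(c) and \ref{local}(b),(c). A long step has $E\le z^{1-C\eta}\le V^{1/2}$ by Lemma \ref{cycle}(a).
\end{proof}

Taking a weighted geometric mean of the two bounds in \eqref{geo}, we see that for every $\theta\in(0,1)$ and all sufficiently small $\eta$ there is $q<1$ with $V(X^t)\le q^tV(X^0)^\theta$. Proposition \ref{exponent} will show that $\theta=1$ is impossible in general.

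\section{General population games}
\label{general}

The rule \eqref{rule} needs a parameter that is small enough for the game, and it carries no guarantee at a degenerate ESS. We remove both defects by trying $\eta=1,\frac12,\frac13,\dots$ in turn. Since the error of a step can be computed before the step is taken, we can abandon an unsuitable value of $\eta$ before it does much damage.

\subsection{A step size rule for all games}

The {\em staged rule} starts at time $t=0$ in stage $k=1$. Stage $k$ has two phases.
\begin{enumerate}
\item {\em Cautious phase.} As long as $\rho(X^t)>e^{-k^2}$, take a step of size $\alpha_t=1/(k+t)$.
\item {\em Trial.} Let $s$ be the time at which the cautious phase ends. At each time $t=s,s+1,\dots$, compute $\alpha=\hat\alpha_{1/k}(X^t)$ and test whether
\begin{align}
\rho(X^t)+E(X^t,\alpha)\le\rho(X^s)^{1/4}\,e^{-(t-s)/k^3}.\label{test}
\end{align}
If so, take a step of size $\alpha$. If not, begin stage $k+1$ at the same time $t$, without moving.
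\end{enumerate}
Only finitely many stages can begin at any one time. Otherwise $\rho(X^t)\le e^{-k^2}$ for all large $k$, so $X^t$ is a Nash equilibrium and passes the test. Hence the rule is well defined. Summing \eqref{test} over the steps taken in the trial of stage $k$ gives
\begin{align}
\sum_tE(X^t,\alpha_t)\le2k^3\rho(X^s)^{1/4}\le2k^3e^{-k^2/4}.\label{budget}
\end{align}

\subsection{Asymptotic stability and geometric convergence under one rule}

In the next two lemmas $F$ is only assumed continuous, and orbits follow the staged rule under either dynamic.

\begin{lemma}
\label{stable}
Every ESS $X^*$ is stable.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be so small that $\phi\ge0$ and $X\ge X^*/2$ on $\{V\le\epsilon\}$. By Lemma \ref{entropy}(b), a step from this set raises $V$ by at most twice its error. By \eqref{budget} and Lemma \ref{entropy}(c), the errors of all steps taken after stage $k_1$ sum to at most
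\begin{align*}
\sum_{k>k_1}2k^3e^{-k^2/4}+C\sum_{t\ge0}\frac1{(k_1+t)^2}.
\end{align*}
Choose $k_1$ so that this is at most $\epsilon/4$. Put $\epsilon_{k_1}=\epsilon/2$. For $k=k_1,\dots,1$ in turn, choose $\epsilon_{k-1}\in(0,\epsilon_k]$ so small that
\begin{align*}
V(X)\le\epsilon_{k-1}\quad\Longrightarrow\quad\rho(X)\le e^{-k^2}\ \mbox{ and }\ V(X)+4k^3\rho(X)^{1/4}\le\epsilon_k.
\end{align*}
This is possible because $\rho$ is continuous and vanishes at $X^*$.

Suppose that $V(X^0)\le\epsilon_0$. By induction and \eqref{budget}, each stage $k\le k_1$ that is reached has an empty cautious phase and keeps $V\le\epsilon_k$, up to and including the state at which it ends. The later stages add at most $\epsilon/2$. Thus $V(X^t)\le\epsilon$ for all $t$.
\end{proof}

\begin{lemma}
\label{attract}
Let $X^*$ be an ESS and let $\Omega$ be a compact set containing $X^*$ on which $\phi>0$ except at $X^*$. Every orbit that stays in $\Omega$ and has $V(X^0)<\infty$ converges to $X^*$.
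\end{lemma}

\begin{proof}
At a Nash equilibrium we have $\phi\le0$, so $X^*$ is the only zero of $\rho$ in $\Omega$. If some trial never ends, then $\rho(X^t)\to0$ by \eqref{test}, and we are done.

Otherwise, either some cautious phase never ends, or there are infinitely many stages, each of finite length. The trial steps of stage $k$ are taken at states with $\rho\le e^{-k^2/4}$. In both cases, therefore, all but finitely many trial steps are taken at states with $X\ge X^*/2$. Lemma \ref{entropy}(b),(c) and \eqref{budget} give, for all large $t$,
\begin{align*}
V(X^{t+1})\le V(X^t)-\alpha_t\phi(X^t)+\delta_t,\qquad\mbox{where }\delta_t\ge0\mbox{ and }\sum_t\delta_t<\infty.
\end{align*}
Hence $V(X^t)$ converges and $\sum_t\alpha_t\phi(X^t)<\infty$. In the first case $\sum_t\alpha_t=\infty$, so $\liminf\phi(X^t)=0$. In the second case $\liminf\rho(X^t)=0$. Either way a subsequence converges to $X^*$, and the limit of $V(X^t)$ is zero.
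\end{proof}

\begin{theorem}
\label{main}
Let $X^*$ be an ESS of a population game with continuous payoffs, and let the step sizes follow the staged rule.
\begin{itemize}
\item[(i)] $X^*$ is asymptotically stable under both Hedge and the replicator dynamic. If $X^*$ is a global ESS, it attracts every initial state whose support contains that of $X^*$.
\item[(ii)] Suppose that $X^*$ is nondegenerate. Consider Hedge or, if $X^*$ is quasistrict, either dynamic. Then every orbit that converges to $X^*$ does so geometrically. Moreover, there are $C,\theta>0$ and $q\in(0,1)$ such that
\begin{align*}
\|X^t-X^*\|\le C\,q^t\,\|X^0-X^*\|^\theta
\end{align*}
for all $t\ge0$ and all $X^0$ in a neighborhood of $X^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{stable} and \ref{attract}, with $\Omega$ a small sublevel set of $V$ or, for a global ESS, $\Omega=\mathbb X$.

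For (ii), fix a neighborhood $O$ of $X^*$ on which Lemma \ref{local} holds and $X\ge X^*/2$. We first show that there is $k_0$ such that {\em a trial of stage $k\ge k_0$ that begins in $O$ never ends}. At its first state we have $V(X^s)\le C\rho(X^s)\le Ce^{-k^2}\le e^{-k^2/2}$ if $k$ is large. So Theorem \ref{geometric} applies, with $\eta=1/k$, to the orbit of the rule $\hat\alpha_{1/k}$ from $X^s$. Taking the geometric mean of the two bounds in \eqref{geo} with weights $7/8$ and $1/8$, we get, for large $k$,
\begin{align*}
V(X^t)\le V(X^s)^{3/4}e^{-c(t-s)/k^2}.
\end{align*}
Along this orbit the left side of \eqref{test} is therefore at most
\begin{align*}
CV(X^t)^{1/2}\le C\rho(X^s)^{3/8}e^{-c(t-s)/k^2}\le Ce^{-k^2/8}\,\rho(X^s)^{1/4}e^{-c(t-s)/k^2}.
\end{align*}
For large $k$ we have $Ce^{-k^2/8}\le1$ and $c/k^2\ge1/k^3$, so every test is passed.

Now take any orbit that converges to $X^*$. Each cautious phase ends, because $\rho(X^t)\to0$. If every trial ended as well, some trial of a stage $k\ge k_0$ would begin in $O$, which is a contradiction. So some trial never ends, and \eqref{test} and Lemma \ref{local}(d) give geometric convergence.

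For the uniform bound, use Lemma \ref{stable} to choose a neighborhood from which orbits stay in $O\cap\{\rho\le e^{-k_0^2}\}$. Such an orbit takes no cautious steps and consists of at most $k_0$ trials. Write $\rho_t=\rho(X^t)$. By Lemmas \ref{local} and \ref{entropy}(b),
\begin{align*}
\rho_{t+1}^2\le CV(X^{t+1})\le C\big(\rho_t+E(X^t,\alpha_t)\big).
\end{align*}
Together with \eqref{test}, this shows that a trial beginning at time $s$ satisfies
\begin{align*}
\rho_t\le C\big(\rho_s\,e^{-(t-s)/k_0^3}\big)^{1/8}
\end{align*}
at all its times, including the time at which it ends. Composing at most $k_0$ of these inequalities gives $\rho_t\le C(\rho_0e^{-t/k_0^3})^{\theta}$ with $\theta=8^{-k_0}$. Lemma \ref{local}(d) completes the proof.
\end{proof}

\begin{corollary}
Under the staged rule, Hedge converges locally at a geometric rate to:
\begin{itemize}
\item[(a)] every ESS of a symmetric bimatrix game, and in particular every strict local maximum of $X\cdot AX$ on the simplex for symmetric $A$;
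\item[(b)] the Wardrop equilibrium of every system of parallel links with affine, strictly increasing costs.
\end{itemize}
In case (b), convergence is geometric from every interior flow.
\end{corollary}

\begin{proof}
In both cases the payoffs are affine, so every ESS is nondegenerate. In (a), for symmetric $A$, the strict local maxima are the evolutionarily stable states \citep{HS}. In (b), the payoffs are the negatives of the costs, so $A$ is negative definite and the equilibrium is a global ESS.
\end{proof}

Part (b) includes the systems with a tied unused link, on which the linearization in \citet{A16} is inconclusive.

\section{Discussion on simpler step size rules}
\label{limits}

The staged rule takes unbounded steps and has memory, and its geometric rate requires nondegeneracy and comes with an exponent $\theta$. We show here that there is a reason for each of these features.

\subsection{Bounded step sizes}

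The following simple observation extends the one-dimensional example of \citet{AIMM}.

\begin{proposition}
Let $X^*$ be a nondegenerate ESS that is not quasistrict. Consider the replicator dynamic with arbitrary step sizes, or Hedge with bounded step sizes. Every interior orbit that converges to $X^*$ has $\sum_t\|X^t-X^*\|=\infty$.
\end{proposition}

\begin{proof}
Let $j\in D$. For Hedge, $\ln G_j\ge-\alpha r_j$. For the replicator dynamic, $G_j=1+\beta_if_j$ with $\beta_i\le1/\bar F_i$. In both cases Lemma \ref{local}(a) gives $\ln G_j\ge-Cd$ near $X^*$, where $C$ may depend on the bound on the step sizes. If $\sum_td(X^t)$ were finite, $X^t_j$ could not tend to zero.
\end{proof}

Thus, for each of the two dynamics, the staged rule converges geometrically to every nondegenerate ESS to which any rule can converge geometrically from the interior.

\subsection{Constant and memoryless step sizes}

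It is well known that discretization makes the orbits of rock-paper-scissors spiral outward \citep{Wei,BP}. Our remaining examples add a weak inward force to that game. Take one population of unit mass with three strategies. Let $X^*=(\frac13,\frac13,\frac13)$, write $u=X-X^*$, and let $|u|$ be the Euclidean norm. For a continuous $\psi:[0,1]\to[0,1]$ that is positive on $(0,1]$, define
\begin{align*}
F^\psi(X)=2\cdot\mathbf 1+Ru-\psi(|u|)\,u,\qquad R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\end{align*}
The payoffs are positive and $\phi=\psi(|u|)|u|^2$, so $X^*$ is a global ESS.

\begin{lemma}
\label{spiral}
There is $\delta_0\in(0,\frac14)$, independent of $\psi$, such that $|u|^2\le V(X)\le2|u|^2$ for $|u|\le\delta_0$, and such that the following holds for both dynamics. If $|u|\le\delta_0$, $\psi=\psi(|u|)\le\frac14$, and $\alpha>0$, then for some $b\ge\frac14\min\{\alpha,1\}$,
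\begin{align*}
V(T_\alpha X)-V(X)\ge b\,(b/4-\psi)\,|u|^2\ge-\psi^2V(X).
\end{align*}
\end{lemma}

\begin{proof}
The bounds on $V$ follow from $V=\frac32|u|^2+O(|u|^3)$. The vectors $\mathbf 1$, $u$, and $Ru$ are orthogonal and $|Ru|^2=3|u|^2$. So the three payoffs have variance at least $|u|^2$ under the uniform distribution.

For Hedge, $v(\alpha)=V(T_\alpha X)-V(X)=-\alpha\phi+\ln\sum_jX_je^{\alpha f_j}$ is convex, with $v(0)=0$ and $v'(0)=-\phi$. Its second derivative is the variance of $F^\psi(X)$ under the distribution $T_\alpha X$. For small $\delta_0$ and $\alpha\le1$ we have $T_\alpha X\ge X^*/2$, so $v''\ge|u|^2/2$. This gives the first inequality with $b=\alpha$. In particular $v(1)\ge0$, so for $\alpha>1$ convexity gives $v(\alpha)\ge v(1)$, and we take $b=1$.

For the replicator dynamic take $b=\alpha/(1+\alpha\bar F)$. For small $\delta_0$ we have $1\le\bar F\le3$ and $|f_j|\le\frac12$, so $\frac14\min\{\alpha,1\}\le b\le1$. Now apply $-\ln(1+y)\ge-y+y^2/4$, valid for $|y|\le\frac12$, to $V(T_\alpha X)-V(X)=-\frac13\sum_j\ln(1+bf_j)$.

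The second inequality follows by minimizing over $b$.
\end{proof}

\begin{proposition}
\label{cubic}
Let $\psi(x)=x^2$, so that the payoffs are cubic polynomials. Under either dynamic, the global ESS $X^*$ is unstable for every constant step size. For arbitrary step sizes, an orbit that starts at $X^0\neq X^*$ and stays in $\{|u|\le\delta_0\}$ satisfies $|X^t-X^*|\ge c(1+t)^{-1/4}$, where $c>0$ depends on $X^0$.
\end{proposition}

\begin{proof}
For a constant step size $\alpha$, let $b_0=\frac14\min\{\alpha,1\}$. On the ball where $|u|\le\delta_0$ and $\psi\le b_0/8$, Lemma \ref{spiral} gives $V(T_\alpha X)\ge(1+b_0^2/16)V(X)$. So every orbit with $X^0\ne X^*$ leaves this ball.

For arbitrary step sizes, write $V_t=V(X^t)\le\frac18$. Since $\psi=|u|^2\le V$, the lemma gives $V_{t+1}\ge V_t(1-V_t^2)$. Hence $V_{t+1}^{-2}\le V_t^{-2}+3$, and $2|X^t-X^*|^2\ge V_t\ge(V_0^{-2}+3t)^{-1/2}$.
\end{proof}

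Lemma \ref{short} and Proposition \ref{cubic} answer the local form of the question of \citet{A16} on constant step sizes. A small constant step size suffices in bimatrix games, but it does not suffice in general population games.

\begin{proposition}
\label{memory}
Let $a(X,p)>0$ be a function of a state $X$ and a positive payoff vector $p\in\mathbb R^3$. Suppose that it is bounded away from zero on every compact set of pairs with $X$ interior and $p$ not a multiple of $\mathbf 1$. Then there is $\psi$ for which the global ESS of $F^\psi$ is unstable under the rule $\alpha_t=a(X^t,F^\psi(X^t))$, for both dynamics.
\end{proposition}

\begin{proof}
For $0<x\le\delta_0$, let $b_0(x)$ be the infimum of $\frac14\min\{a(X,2\cdot\mathbf 1+Ru-su),1\}$ over $x\le|u|\le\delta_0$ and $0\le s\le1$. The function $b_0$ is positive and nondecreasing. Put
\begin{align*}
\psi(x)=\frac18\int_0^{\min\{x,\delta_0\}}b_0(y)\,dy.
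\end{align*}
Then $\psi$ is continuous and $0<\psi(x)\le b_0(x)/8$ on $(0,\delta_0]$. By Lemma \ref{spiral}, every step from a state with $0<|u|\le\delta_0$ raises $V$ by at least $b_0(|u|)^2|u|^2/8$. As $V$ increases, $|u|$ stays bounded away from zero, and so do these increments. Thus every orbit with $X^0\ne X^*$ leaves the ball $\{|u|\le\delta_0\}$.
\end{proof}

This bears on the backtracking search proposed in the proof of Theorem 4 of \citet{A16}. That search uses only $X$ and $F(X)$, and its acceptance test is a strict inequality between functions that are continuous at interior states. If it terminated at all the pairs in Proposition \ref{memory}, its output would be locally bounded away from zero. So it cannot both terminate and stabilize every ESS. (The gain term in its analysis is of order $\alpha^2$, as is the neglected remainder.) The existence assertion of that theorem is unaffected: by Lemma \ref{entropy}(c), a rule that knows $X^*$ may take $\alpha$ to be a small multiple of $\phi(X)$. Theorem \ref{main} supplies a rule that does not know $X^*$.

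\subsection{The form of the geometric rate}

With $\psi\equiv\frac14$ the payoffs $F^\psi$ are affine, and Lemma \ref{spiral} shows that no step near $X^*$ reduces $V$ below $\frac{15}{16}V$. So a geometric rate is the best possible in bimatrix games. The exponent on the initial distance cannot be removed either.

\begin{proposition}
\label{exponent}
There is a symmetric bimatrix game with four strategies and a global ESS $X^*$ that has the following property. For no $M>0$ and $q\in(0,1)$ can the step sizes of Hedge be chosen so that $V(X^t)\le Mq^t\|X^0-X^*\|$ for all $t$ and all $X^0$ near $X^*$.
\end{proposition}

Since $V\le Cd$ near $X^*$, this excludes $\theta=1$ both in \eqref{rate} and in the bound $V(X^t)\le Cq^tV(X^0)^\theta$.

\begin{proof}
Let $B=R-\frac14(\mathrm{Id}-\frac13\mathbf 1\mathbf 1^T)$, and let $A$ be block diagonal with blocks $B$ and $-1$. Write states as $X=((1-z)p,z)$, where $p$ is a distribution on three strategies. Let $p^*$ be uniform, $u=p-p^*$, and $X^*=(p^*,0)$. Then $\phi=\frac14(1-z)^2|u|^2+z^2$, so $X^*$ is a global ESS, and $V(X)=RE(p^*,p)-\ln(1-z)$. A step of size $\alpha$ moves $p$ by a Hedge step of size $\alpha(1-z)$ in the game $F^\psi$ with $\psi\equiv\frac14$. The first three payoffs sum to zero, so the same step decreases
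\begin{align*}
y=\ln z-\frac13\sum_{j\le3}\ln X_j=\ln z+\ln3+V(X)
\end{align*}
by exactly $\alpha z$.

Suppose that the bound holds, and fix $\tau\ge1$ with $4Mq^\tau\le e^{-2}$. Start with $z_0=|u^0|=\delta$ and let $\delta\to0$; constants may now depend on $M$ and $\tau$. Since $\|X^0-X^*\|\le4\delta$, we have $z_t\le V(X^t)\le4Mq^t\delta$ and $|u^t|=O(\sqrt\delta)$. Hence
\begin{align*}
\sum_{t<\tau}\alpha_tz_t=y_0-y_\tau\ge2-V(X^\tau)\ge1,
\end{align*}
and $\alpha_t\ge c/\delta$ for some $t<\tau$. Lemma \ref{spiral} gives $RE(p^*,p^t)\ge(15/16)^\tau\delta^2$, so $|u^t|\ge c\delta$. Two of the first three payoffs, say those of $j$ and $l$, therefore differ by at least $c\delta$ at time $t$. The step at that time changes $\ln(p_j/p_l)$ by at least a positive constant. But this logarithm is $O(\sqrt\delta)$ both before and after the step, which is a contradiction.
\end{proof}

\section{Concluding remarks}
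\label{conclusion}

We have seen that the slow convergence of Hedge at an ESS with tied strategies can be cured by the choice of step sizes alone. One rule gives a geometric rate at every nondegenerate ESS and keeps asymptotic stability at every other ESS.

Our rates are for a fixed game and exact payoffs. The window in Lemma \ref{window} is exponentially long in the number of tied strategies, and the exponent $\theta$ that we obtain for the staged rule may be very small. We therefore make no claim of polynomial running time. We do not know whether the exponential dependence is inherent, as it is for fictitious play with adversarial tie-breaking \citep{DP}. It would also be of interest to extend the geometric rate from isolated states to evolutionarily stable sets, which arise in routing games when several path flows induce the same link flows.

\end{document}
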